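\documentclass[12pt]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[margin=2.3cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\leW}{\leq_{\mathrm{W}}}
\newcommand{\lW}{<_{\mathrm{W}}}
\newcommand{\eqW}{\equiv_{\mathrm{W}}}
\newcommand{\WKL}{\mathsf{WKL}}
\newcommand{\Lim}{\mathsf{lim}}
\newcommand{\BWT}{\mathsf{BWT}}
\newcommand{\UC}{\mathsf{UC}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Run}{\mathsf{Run}}

\begin{document}

\title[On the computational strength of the proximal point algorithm]{On the computational strength of the proximal point algorithm for strongly quasiconvex functions}
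\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proximal point algorithm for strongly quasiconvex functions in Hadamard spaces has an effective convergence proof, due to N.\ Pischke. We determine how far this effectivity extends to the iterates. For continuous functions on computable Hadamard spaces, an entire run can be computed with one use of the Bolzano--Weierstrass theorem on $[0,1]$. In $\ell^2$, a single step is already Weihrauch equivalent to that theorem, and hence strictly harder than finding the minimizer. In particular, there is a computable strongly quasiconvex function on $\ell^2$ with minimizer $0$ such that, for a suitable computable starting point and first step size, no later iterate is computable even from the halting problem. For lower semicontinuous functions given by approximations from below, a run reduces to unique choice on Baire space in every computable Hadamard space, and this is sharp on a closed convex subset of a Hilbert space.
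\end{abstract}

\maketitle

\section{Introduction}

To minimize a function $f:X\to\R$ on a metric space, the proximal point algorithm repeatedly selects
\[
x^{k+1}\in\Prox_{c_kf}(x^k):=\mathrm{argmin}_{y\in X}\left\{f(y)+\frac{1}{2c_k}d^2(x^k,y)\right\}
\tag{PPA}\label{PPA}
\]
for step sizes $c_k>0$. The method rests on the expectation that the regularized problems are easier than the original one. For convex functions on Hilbert or Hadamard spaces (see \cite{Bac2013}), they are indeed strongly convex and have exactly one solution.

Lara \cite{Lar2022} showed that the method also converges for strongly quasiconvex functions on Euclidean spaces, although the proximal map is then set-valued. Pischke \cite{Pis2024} extended this to Hadamard spaces by an effective argument. His rates depend only on the constant of strong quasiconvexity and on bounds for the step sizes and the initial distance to the minimizer. Further work provides linear rates in Euclidean spaces (see \cite{GLM2024,KL2025}) as well as the existence of the minimizer in Hadamard spaces and extensions to equilibrium problems \cite{DP2026}. One ingredient of \cite{Pis2024} is however not effective: the iterates themselves are shown to exist by weak sequential compactness.

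In this paper, we determine exactly how far that ingredient can be improved, measuring computational strength by Weihrauch reducibility. For continuous functions, we show that a single use of the Bolzano--Weierstrass theorem on $[0,1]$ produces a whole run of \eqref{PPA} in any computable Hadamard space. This is strictly less than weak compactness, which in $\ell^2$ requires the second Turing jump \cite{Kre2012}. Our main result is the matching lower bound (Theorem \ref{thm:main}). From any sequence in $[1/3,2/3]$, we compute a strongly quasiconvex function on $\ell^2$ whose proximal points at a fixed unit vector correspond precisely to the cluster points of the sequence. All these functions have minimizer $0$, have balls as sublevel sets, and share the data on which the rates of \cite{Pis2024} depend.

As the minimizer of a continuous strongly quasiconvex function can always be found by taking one limit, it follows that \emph{in $\ell^2$, one proximal step is strictly harder than the minimization problem it is meant to solve}. The construction also gives a single computable function on which no run that starts away from the minimizer is computable, and on which, for one particular start and first step size, not even the halting problem computes any later iterate (Theorem \ref{thm:example}).

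Finally, we treat lower semicontinuous functions, the generality of \cite{Pis2024}, presented by approximations from below. Here the bound is unique choice on Baire space, and it is again attained (Theorem \ref{thm:lsc}). The main work in this case is the upper bound, for which we prove that nonempty, bounded, effectively closed convex subsets of computable Hadamard spaces contain hyperarithmetical points.

The closest earlier results known to us are those of Neumann \cite{Neu2015}, on fixed points of nonexpansive maps and projections onto convex sets, and of Gherardi, Marcone and Pauly \cite{GMP2019}. The latter show that projecting onto arbitrary closed subsets of $\R^n$, $n\geq2$, has the strength of the Bolzano--Weierstrass theorem when only positive or only negative information on the set is supplied. In our main lower bound, by contrast, the function can be evaluated to any precision and all sublevel sets are convex. We rely on the analysis of the Bolzano--Weierstrass theorem in \cite{BGM2012,Kre2011,LZ2008}. We also use the familiar fact, based on Specker's sequence \cite{Spe1949}, that a computable functional on $\ell^2$ need not have a computable norm (see e.g.\ \cite{BY2006}). To our knowledge, the computability of proximal maps of strongly quasiconvex functions has not been studied before.

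Section \ref{sec:prelim} fixes the notions from geometry and computable analysis. Section \ref{sec:prox} contains the results on proximal maps, including the main construction. Sections \ref{sec:cont} and \ref{sec:lsc} treat the algorithm for continuous and for lower semicontinuous functions, respectively.

\section{Preliminaries}\label{sec:prelim}

A Hadamard space is a complete geodesic metric space $(X,d)$ in which
\[
d^2\left(\tfrac12x\oplus\tfrac12y,w\right)\leq\tfrac12d^2(x,w)+\tfrac12d^2(y,w)-\tfrac14d^2(x,y)
\tag{CN}\label{CN}
\]
for all $x,y,w\in X$. Here $(1-\lambda)x\oplus\lambda y$ is the point at distance $\lambda d(x,y)$ from $x$ on the (necessarily unique) geodesic from $x$ to $y$. If $C\subseteq X$ is nonempty, closed and convex, each $x$ has a unique nearest point $P_Cx\in C$, and $d(P_Cx,y)\leq d(x,y)$ for all $y\in C$ (see \cite{Bac2014}).

A function $f:X\to\R$ is strongly quasiconvex with value $\gamma>0$ if
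\[
f((1-\lambda)x\oplus\lambda y)\leq\max\{f(x),f(y)\}-\lambda(1-\lambda)\frac\gamma2d^2(x,y)
\]
for all $x,y\in X$ and $\lambda\in[0,1]$, and quasiconvex if this holds with $\gamma=0$. A strongly quasiconvex and lower semicontinuous (lsc) function on a Hadamard space has a minimizer $x^*$ \cite[Corollary 3.10]{DP2026}. Taking $\lambda=1/2$ above gives
\begin{equation}\label{growth}
d^2(y,x^*)\leq\frac8\gamma\left(f(y)-\min f\right)\quad\text{for all }y\in X.
\end{equation}

For computable analysis we follow \cite{BGP2021,Wei2000}. A \emph{computable Hadamard space} is a Hadamard space with a dense sequence $(a_i)$ such that $d(a_i,a_j)$ is computable from $i,j$. In $\ell^2$ we use the finitely supported rational vectors. A \emph{name} of $x\in X$ is a sequence $(i_n)$ with $d(a_{i_n},x)\leq2^{-n}$, and a rational ball is a ball with some center $a_i$ and rational radius. A name of a continuous $f:X\to\R$ is a program, together with an oracle, that turns names of $y$ into names of $f(y)$. A \emph{lower name} of an lsc function $f$ is a list of pairs $(B,q)$ of open rational balls and rationals such that $f(y)=\sup\{q\mid (B,q)\text{ is listed and }y\in B\}$ for all $y$. An object is computable if it has a computable name, and it computes a set if each of its names does.

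A problem $\mathsf P$ is \emph{Weihrauch reducible} to $\mathsf Q$, written $\mathsf P\leW\mathsf Q$, if one algorithm turns each name of an instance of $\mathsf P$ into a name of an instance of $\mathsf Q$, and a second one turns the original name and any name of any solution of the new instance into a name of a solution of the original one. We use four standard problems:
\begin{itemize}
\item $\WKL$: find a point in a nonempty closed subset of $[0,1]$, given a list of basic open sets whose union is its complement;
\item $\Lim$: find the limit of a convergent sequence of reals;
\item $\BWT$: find a cluster point of a sequence in $[0,1]$;
\item $\UC$ (unique choice on Baire space): find the infinite path of a tree $T\subseteq\N^{<\N}$ that has exactly one.
\end{itemize}
The first and third are unchanged up to equivalence if $[0,1]$ is replaced by $[0,1]^\N$, and limits in any computable metric space reduce to $\Lim$. One has
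\[
\WKL\lW\Lim\lW\BWT\lW\UC,
\]
and two consecutive uses of $\UC$ reduce to one. For these facts see \cite{BBP2012,BGM2012,BGP2021}.

Write $\emptyset'$ for the halting problem. An oracle has \emph{PA degree over $\emptyset'$} if it computes a path through every infinite $\emptyset'$-computable binary tree. Such an oracle computes $\emptyset'$ and is not computable from $\emptyset'$, but it need not compute $\emptyset''$.

\begin{lemma}[\cite{BGM2012,Kre2011}]\label{lem:PA}
An oracle of PA degree over $\emptyset'$ computes a cluster point of each computable sequence in $[0,1]$. There is a computable sequence in $[0,1]$ all of whose cluster points have PA degree over $\emptyset'$.
\end{lemma}

\section{Proximal maps of (strongly) quasiconvex functions}\label{sec:prox}

We first show that a proximal point is determined, in a stable way, by two real numbers: its function value and its distance to the base point. The proof adapts the usual midpoint argument for convex functions.

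\begin{lemma}\label{lem:local}
Let $f$ be quasiconvex and lsc on a Hadamard space $X$. Let $x\in X$, $\beta>0$, $t\in\R$ and $r\geq0$ satisfy
\begin{equation}\label{below}
t+\frac{r^2}{2\beta}\leq f(y)+\frac{d^2(x,y)}{2\beta}\quad\text{for all }y\in X.
\end{equation}
For $\eta\geq0$, the set
\[
E_\eta:=\{y\in X\mid f(y)\leq t+\eta,\ d^2(x,y)\leq r^2+\eta\}
\]
has diameter at most $2\sqrt{(1+2\beta)\eta}$. If $E_\eta\neq\emptyset$ for all $\eta>0$, then $E_0$ consists of one point, which belongs to $\Prox_{\beta f}(x)$.
\end{lemma}
\begin{proof}
Apply \eqref{below} to the midpoint of $y,y'\in E_\eta$. Quasiconvexity and \eqref{CN} give
\[
t+\frac{r^2}{2\beta}\leq t+\eta+\frac1{2\beta}\left(r^2+\eta-\frac14d^2(y,y')\right),
\]
which is the diameter bound. The sets $E_\eta$, $\eta>0$, are closed and nested. If they are nonempty, their intersection $E_0$ is therefore a singleton by completeness, and its element is a proximal point by \eqref{below}.
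\end{proof}

Our examples have moving balls as sublevel sets. Let $H$ be a real Hilbert space. Call a pair $(z,\varphi)$ \emph{admissible} if
\begin{enumerate}
\item $z:[0,\infty)\to H$ is $\frac14$-Lipschitz and $z(0)=0$;
\item $\varphi:[0,\infty)\to\R$ is locally Lipschitz, $\varphi(s)=s^2/2$ near $0$, and $\varphi'(s)\geq s/5$ for almost all $s$.
\end{enumerate}
Let $B_s$ be the closed ball with center $z(s)$ and radius $R(s):=\sqrt{s^2+\norm{z(s)}^2}$. This radius is chosen so that $\norm{z(s)}$ cancels from the membership test:
\begin{equation}\label{cancel}
R(s)^2-\norm{y-z(s)}^2=s^2+2\langle y,z(s)\rangle-\norm y^2.
\end{equation}
The distance to $B_s$ still depends on $\norm{z(s)}$, and this is where we will store noncomputable information.

\begin{lemma}\label{lem:balls}
Let $(z,\varphi)$ be admissible. There is a $2$-Lipschitz function $\rho:H\to[0,\infty)$ with $\{\rho\leq s\}=B_s$ and $\{\rho=s\}=\partial B_s$ for all $s\geq0$. The function $f:=\varphi\circ\rho$ is strongly quasiconvex with value $1/20$ and has minimizer $0$.
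\end{lemma}
\begin{proof}
For $0\leq s<t$ we have $s\leq R(s)\leq\frac{17}{16}s$ and $\left|\norm{z(t)}^2-\norm{z(s)}^2\right|\leq\frac1{16}(t^2-s^2)$. Dividing $R(t)^2-R(s)^2$ by $R(t)+R(s)$ yields
\[
\tfrac{15}{17}(t-s)\leq R(t)-R(s)\leq\tfrac{17}{16}(t-s).
\]
Hence $G_y(s):=R(s)-\norm{y-z(s)}$ satisfies $G_y(0)=-\norm y$ and
\begin{equation}\label{slope}
\tfrac12(t-s)\leq G_y(t)-G_y(s)\leq\tfrac32(t-s).
\end{equation}
Let $\rho(y)$ be the unique zero of $G_y$. Then $\rho$ has the stated level and sublevel sets, and it is $2$-Lipschitz since $|G_y-G_{y'}|\leq\norm{y-y'}$. As $\varphi$ is strictly increasing, $0$ is the minimizer of $f$.

Now let $w=(1-\lambda)y+\lambda y'$, $t=\max\{\rho(y),\rho(y')\}$ and $s=\rho(w)$. Since $y,y'\in B_t$, we have $s\leq t$ and
\begin{align*}
\lambda(1-\lambda)\norm{y-y'}^2&\leq R(t)^2-\norm{w-z(t)}^2\leq2R(t)G_w(t)\\
&\leq\tfrac{51}{16}\,t(t-s)\leq4(t^2-s^2)\leq40(\varphi(t)-\varphi(s)).
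\end{align*}
This is strong quasiconvexity with value $1/20$.
\end{proof}

\begin{lemma}\label{lem:proxballs}
In the situation of Lemma \ref{lem:balls}, let $x\neq0$ and $\beta>0$, and put
\[
\Phi(s):=\varphi(s)+\frac1{2\beta}\dist^2(x,B_s).
\]
Then $\Phi$ attains its minimum over $[0,\infty)$, and only at points of $(0,\rho(x))$. The map $\rho$ is a bijection from $\Prox_{\beta f}(x)$ onto $\mathrm{argmin}\,\Phi$, and each $p\in\Prox_{\beta f}(x)$ has the form
\begin{equation}\label{convexcomb}
p=\theta x+(1-\theta)z(\rho(p))\quad\text{with }0<\theta<1.
\end{equation}
\end{lemma}
\begin{proof}
Put $\sigma=\rho(x)>0$. We have $\dist(x,B_s)=\max\{0,-G_x(s)\}$, so $\Phi$ is continuous, and increasing on $[\sigma,\infty)$. For small $h>0$, \eqref{slope} gives
\[
\Phi(\sigma-h)-\Phi(\sigma)\leq-\frac{\sigma h}{10}+\frac{9h^2}{8\beta}<0,\qquad
\Phi(h)-\Phi(0)\leq\frac{h^2}2+\frac{(\norm x-h/2)^2-\norm x^2}{2\beta}<0.
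\]
This proves the first claim. The proximal objective at any $y$ is at least $\Phi(\rho(y))$, with equality only if $y=P_{B_{\rho(y)}}x$, while its value at $P_{B_s}x$ is at most $\Phi(s)$. So the proximal points are exactly the points $P_{B_s}x$ with $s\in\mathrm{argmin}\,\Phi$. For $0<s<\sigma$, this projection lies on $\partial B_s$ and has the form \eqref{convexcomb} with $\theta=R(s)/\norm{x-z(s)}$.
\end{proof}

We next construct the curve of centers. Fix a computable injective enumeration $(\kappa_i)$ of $\emptyset'$ and put $\omega:=(2^{-\kappa_i-1})_{i\in\N}\in\ell^2$. The coordinates of $\omega$ are computable and $0<\norm\omega<1$. As a point of $\ell^2$, however, $\omega$ computes $\emptyset'$: given $n$, find $N$ such that the coordinates after the $N$th have joint norm less than $2^{-n-1}$, and check whether $n\in\{\kappa_0,\dots,\kappa_N\}$.

By a computable relabeling of coordinates, write $\ell^2$ as the orthogonal sum of a line $\R e$, where $e$ is a basis vector, and one copy of $\ell^2$ for each pair $(m,j)$ with $m\geq1$ and $0\leq j\leq2^m$. We call these copies blocks. Put
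\[
U_{m,j}:=\left(\frac{j-1}{2^m},\frac{j+1}{2^m}\right),\qquad
\psi_{m,j}(s):=\begin{cases}\cos\left(\frac\pi2(2^ms-j)\right)&\text{if }s\in U_{m,j},\\0&\text{otherwise.}\end{cases}
\]
For fixed $m$, the curve $[0,1]\ni s\mapsto(\psi_{m,j}(s))_j$ consists of quarter circles on the unit sphere, traversed with speed $\pi2^{m-1}$.

Let a name of a sequence $b=(b_n)$ in $[1/3,2/3]$ be given. Call $(m,j)$ \emph{active} if $b_n\in U_{m,j}$ for at least $m$ indices $n$. Using the name, we run a search that halts precisely if $(m,j)$ is active. If it never halts, put $v_{m,j}:=\omega$. If it halts at stage $N$, put
\[
v_{m,j}:=\Big(\omega_0,\dots,\omega_{N-1},\big(1-\textstyle\sum_{i<N}\omega_i^2\big)^{1/2},0,0,\dots\Big).
\]
Each coordinate of $v_{m,j}$ is determined after finitely many stages. Moreover $0<\norm{v_{m,j}}\leq1$, with equality precisely for active pairs. For $s\in[0,1]$, let $u(s)\perp e$ be the vector whose block $(m,j)$ is
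\[
\sqrt{7\cdot8^{-m}}\,\psi_{m,j}(s)\,v_{m,j}.
\]

\begin{lemma}\label{lem:curve}
The curve $u$ is $5$-Lipschitz, and its coordinate functions are uniformly computable from the name of $b$. We have $\norm{u(s)}\leq1$, and the following are equivalent:
\begin{enumerate}
\item $\norm{u(s)}=1$;
\item every pair $(m,j)$ with $s\in U_{m,j}$ is active;
\item $s$ is a cluster point of $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Computability is clear from the construction, and
\[
\norm{u(s)-u(t)}^2\leq\sum_{m\geq1}7\cdot8^{-m}\pi^24^{m-1}|s-t|^2=\frac{7\pi^2}4|s-t|^2\leq25|s-t|^2.
\]
As $\sum_{m,j}7\cdot8^{-m}\psi_{m,j}(s)^2=1$, we get $\norm{u(s)}\leq1$ and the equivalence of (1) and (2). Since the $U_{m,j}$ are open, (3) implies (2). Under (2), for every $m$ there are at least $m$ indices $n$ with $|b_n-s|<2^{1-m}$, which gives (3).
\end{proof}

It remains to choose $\varphi$ so that it offsets the proximal term exactly when $\norm{u(s)}=1$. With $\varepsilon:=1/24$ and $\bar s:=\min\{s,1\}$, define
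\begin{gather*}
z(s):=\varepsilon\bar s\,u(\bar s),\qquad D(s):=\sqrt{1+\varepsilon^2s^2}-s\sqrt{1+\varepsilon^2},\\
\varphi(s):=\tfrac12\max\left\{s^2,\tfrac35-D(s)^2\right\}.
\end{gather*}

\begin{proposition}\label{prop:construction}
The pair $(z,\varphi)$ is admissible. Names of the associated functions $\rho_b$ and $f_b=\varphi\circ\rho_b$ can be computed from the name of $b$, and $\rho_b$ maps $\Prox_{f_b}(e)$ bijectively onto the set of cluster points of $b$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:curve}, $z$ is Lipschitz with constant $\varepsilon(1+5)=1/4$. For $s\in[0,1]$, the identity
\[
D(s)=\frac{1-s^2}{\sqrt{1+\varepsilon^2s^2}+s\sqrt{1+\varepsilon^2}}
\]
and differentiation of the definition of $D$ give
\[
\frac{1-s}{\sqrt{1+\varepsilon^2}}\leq D(s)\leq1-s,\qquad
-D'(s)=\sqrt{1+\varepsilon^2}-\frac{\varepsilon^2s}{\sqrt{1+\varepsilon^2s^2}}\geq\frac1{\sqrt{1+\varepsilon^2}}.
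\]
The second term in the definition of $\varphi$ is negative near $0$, and it can attain the maximum only if $s\leq4/5$. For such $s$,
\[
-D(s)D'(s)\geq\frac{1-s}{1+\varepsilon^2}\geq\frac s5.
\]
Thus $(z,\varphi)$ is admissible.

Since $\norm{z(s)}\leq s/4$, we can compute $\langle y,z(s)\rangle$ to any precision by replacing $y$ with a finitely supported approximation. So the right-hand side of \eqref{cancel} is computable. For $s>0$, it is negative exactly if $s<\rho_b(y)$ and positive exactly if $s>\rho_b(y)$. This computes $\rho_b(y)$, and hence $f_b(y)$.

Finally, apply Lemma \ref{lem:proxballs} with $x=e$ and $\beta=1$. As $e\perp z(s)$, we have $\rho_b(e)=1$. For $0<s<1$ and $\zeta:=\norm{z(s)}^2=\varepsilon^2s^2\norm{u(s)}^2$,
\[
\dist(e,B_s)=\sqrt{1+\zeta}-\sqrt{s^2+\zeta}=\frac{1-s^2}{\sqrt{1+\zeta}+\sqrt{s^2+\zeta}}\geq D(s)>0,
\]
with equality exactly if $s$ is a cluster point of $b$. Therefore
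\[
\Phi(s)\geq\varphi(s)+\tfrac12D(s)^2\geq\tfrac3{10},
\]
and the first inequality is an equality exactly at the cluster points. The second is an equality throughout $[1/3,2/3]$, where $s^2+D(s)^2\leq s^2+(1-s)^2\leq5/9<3/5$. As $b$ has cluster points and all lie in this interval, they are precisely the minimizers of $\Phi$.
\end{proof}

\section{The proximal point algorithm for continuous functions}\label{sec:cont}

Let $X$ be a computable Hadamard space. In each of the following problems, we are given a continuous strongly quasiconvex $f:X\to\R$ and a value $\gamma$ for it:
\begin{itemize}
\item $\Min_X$: find the minimizer of $f$;
\item $\Step_X$: given also $x\in X$ and $\beta>0$, find a point of $\Prox_{\beta f}(x)$;
\item $\Run_X$: given also $x^0\in X$ and positive reals $(c_k)$, find a sequence satisfying \eqref{PPA}.
\end{itemize}
Clearly $\Step_X\leW\Run_X$, using constant step sizes. Our upper bounds in general Hadamard spaces come from the next result, which does not need strong quasiconvexity.

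\begin{proposition}\label{prop:upper}
Let $X$ be a computable Hadamard space. The following problem is Weihrauch reducible to $\BWT$: given $x^0\in X$, positive reals $(c_k)$, and a dense sequence $((w_i,h_i))_i$ of points in the epigraph of a quasiconvex lsc function $f:X\to\R$ that is bounded below, find a sequence satisfying \eqref{PPA}.
\end{proposition}
\begin{proof}
For each $n$, we run the method on the points with index at most $n$. Put $y_n^0:=x^0$. Given $y_n^k$, compute some $i\leq n$ such that
\begin{equation}\label{grid}
h_i+\frac{d^2(y_n^k,w_i)}{2c_k}\leq h_j+\frac{d^2(y_n^k,w_j)}{2c_k}+2^{-n}\quad\text{for all }j\leq n,
\end{equation}
and put $y_n^{k+1}:=w_i$, $t_n^k:=h_i$ and $r_n^k:=d(y_n^k,w_i)$. Using $t_n^k\geq\inf f$ and \eqref{grid} with $j=0$, induction on $k$ shows that $(y_n^k)_n$, $(t_n^k)_n$ and $(r_n^k)_n$ are bounded for each $k$.

Apply a computable homeomorphism $\R\to(0,1)$ in each coordinate. One use of $\BWT$ in $[0,1]^\N$ then provides reals $(t^k,r^k)_k$ such that, along some subsequence of the indices $n$, we have $t_n^k\to t^k$ and $r_n^k\to r^k$ for all $k$. We do not need to know this subsequence.

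We show by induction that, along it, $y_n^k$ converges to a point $x^k$ which we can compute. Suppose that this holds for $k$. Passing to the limit in \eqref{grid} gives
\[
t^k+\frac{(r^k)^2}{2c_k}\leq h_j+\frac{d^2(x^k,w_j)}{2c_k}\quad\text{for all }j.
\]
By density, \eqref{below} holds for $(x,\beta,t,r)=(x^k,c_k,t^k,r^k)$. Since $f(y_n^{k+1})\leq t_n^k$ and $d(x^k,y_n^{k+1})\to r^k$, each of the corresponding sets $E_\eta$ with $\eta>0$ eventually contains $y_n^{k+1}$. By Lemma \ref{lem:local}, $y_n^{k+1}$ converges to the unique point $x^{k+1}\in E_0$, and $x^{k+1}\in\Prox_{c_kf}(x^k)$. To approximate it within $2\sqrt{(1+2c_k)\eta}$, search for an $i$ with
\[
h_i<t^k+\eta\quad\text{and}\quad d^2(x^k,w_i)<(r^k)^2+\eta.
\]
The search succeeds by the convergences just used, and it returns a point $w_i\in E_\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
For every computable Hadamard space $X$,
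\[
\Min_X\leW\Lim\quad\text{and}\quad\Step_X\leW\Run_X\leW\BWT.
\]
For $X=\ell^2$,
\[
\Min_{\ell^2}\lW\Step_{\ell^2}\eqW\Run_{\ell^2}\eqW\BWT.
\]
The lower bound persists if one fixes $\gamma=1/20$, $\beta=1$, $x=e$ and $x^*=0$.
\end{theorem}
\begin{proof}
For each $n$, compute a point among $a_0,\dots,a_n$ that minimizes $f$ over these points up to $2^{-n}$. By continuity and \eqref{growth}, these points converge to $x^*$, so $\Min_X\leW\Lim$. The pairs $(a_i,f(a_i)+q)$ with rational $q\geq0$ are dense in the epigraph of $f$, so $\Run_X\leW\BWT$ by Proposition \ref{prop:upper}.

Conversely, move a given sequence in $[0,1]$ affinely to a sequence $b$ in $[1/3,2/3]$ and compute $f_b$. By Proposition \ref{prop:construction}, any $p\in\Prox_{f_b}(e)$ yields the cluster point $\rho_b(p)$. Thus $\BWT\leW\Step_{\ell^2}$, with the stated parameters by Lemma \ref{lem:balls}. Strictness follows from $\Lim\lW\BWT$.
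\end{proof}

The obstruction is already present in a single function, and later iterates do not escape it.

\begin{theorem}\label{thm:example}
There is a computable function $f:\ell^2\to\R$, Lipschitz on bounded sets and strongly quasiconvex with value $1/20$ and minimizer $0$, with the following properties.
\begin{enumerate}
\item If $x\neq0$, $\beta>0$ and $p\in\Prox_{\beta f}(x)$, then $p\neq0$ and the pair $(x,p)$ computes $\emptyset'$. Hence no run of \eqref{PPA} with $x^0\neq0$ has two consecutive computable terms.
\item In every run with $x^0=e$, $c_0=1$ and arbitrary $c_1,c_2,\ldots>0$, every name of every iterate $x^k$ with $k\geq1$ has PA degree over $\emptyset'$. In particular, none of these iterates is computable from $\emptyset'$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:PA}, there is a sequence $b$ in $[1/3,2/3]$ with a computable name all of whose cluster points have PA degree over $\emptyset'$. Let $f:=f_b$. By Lemma \ref{lem:balls} and Proposition \ref{prop:construction}, only (1) and (2) remain to be shown.

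For (1), the number $s:=\rho_b(p)$ is computable from $p$, and $0<s<\rho_b(x)$ by Lemma \ref{lem:proxballs}. In particular $p\neq0$. If $\bar s$ is a cluster point of $b$, then it computes $\emptyset'$ and we are done. Otherwise, Lemma \ref{lem:curve} gives an inactive pair $(m,j)$ with $\bar s\in U_{m,j}$. By \eqref{convexcomb}, $p-z(s)=\theta(x-z(s))$. The coordinates of $z(s)$ are computable from $s$ and some coordinate of $x-z(s)$ is nonzero, so $(x,p)$ computes $\theta$. It therefore computes
\[
z(s)=\frac{p-\theta x}{1-\theta}
\]
as a point of $\ell^2$. The block $(m,j)$ of this vector is $\omega$ multiplied by a positive number computable from $s$. So $(x,p)$ computes $\omega$, and hence $\emptyset'$.

For (2), put $s_i:=\rho_b(x^i)$. Then $s_1$ is a cluster point of $b$. Lemma \ref{lem:proxballs} gives $1>s_1>s_2>\dots>0$ and, for fixed $k\geq1$,
\[
x^k=\theta_0e+\sum_{i=1}^k\theta_iz(s_i)\quad\text{with all }\theta_i>0.
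\]
Since $\psi_{m,j}\geq0$ and $v_{m,j}\neq0$, the block $(m,j)$ of $x^k$ is nonzero exactly if $U_{m,j}$ contains one of $s_1,\dots,s_k$. From any name of $x^k$ we can enumerate these pairs. Fix an open rational interval that contains $s_1$ but none of $s_2,\dots,s_k$. The enumerated $U_{m,j}$ lying in this interval all contain $s_1$, and there are arbitrarily short ones. Thus $x^k$ computes $s_1$.
\end{proof}

\begin{remark}
Together with Lemma \ref{lem:PA}, the two theorems show that an oracle computes a run for every computable instance of $\Run_X$, in every computable Hadamard space $X$, if and only if it has PA degree over $\emptyset'$. This is consistent with \cite{Pis2024}: for $c_k=1$, every run in Theorem \ref{thm:example}(2) converges to $0$ at the explicit rate proved there.
\end{remark}

\begin{remark}
Theorem \ref{thm:example}(2) depends on the proximal map being set-valued. If $\beta<\beta'$, $p\in\Prox_{\beta f}(x)$ and $p'\in\Prox_{\beta'f}(x)$, adding the two minimality inequalities gives $d(x,p)\leq d(x,p')$. So for fixed $x$ and all but countably many $\beta$, all proximal points have the same distance to $x$, and they coincide by Lemma \ref{lem:local}. The sequence $(y_n^1)_n$ from Proposition \ref{prop:upper} then converges, and one limit suffices for the step. We do not know whether one computable function can satisfy the conclusion of (2) for all computable $x^0\neq x^*$ and all computable $c_0$ at once.
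\end{remark}

In Euclidean spaces, a step is also strictly harder than the minimization, but both problems are easier. The lower bound here is a variant of Specker's computable function without computable points of maximum \cite{Spe1959}.

\begin{proposition}
For $n\geq1$, $\Min_{\R^n}$ is computable and $\Step_{\R^n}\eqW\Run_{\R^n}\eqW\WKL$.
\end{proposition}
\begin{proof}
Search for an integer $M\geq1$ with $\min_{\norm y=M}f(y)>f(0)$, which exists by \eqref{growth}. Quasiconvexity gives $\norm{x^*}\leq M$. So we can compute $\min f$, and then $x^*$ by \eqref{growth}. Since $f(x^k)\leq f(x^0)$, \eqref{growth} also provides a cube $K$ containing all iterates of all runs. The runs form a nonempty closed subset of $K^\N$ whose complement we can enumerate, as it suffices to test minimality against rational points. Hence $\Run_{\R^n}\leW\WKL$.

Conversely, let $A\subseteq[1/3,2/3]$ be nonempty and closed, with $\R\setminus A$ given as a union of open rational intervals $V_0,V_1,\dots$. Put
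\[
g(s):=\tfrac1{25}\sum_i2^{-i-1}\min\{1,\dist(s,\R\setminus V_i)\},\qquad
\varphi(s):=\tfrac12\max\left\{s^2,\tfrac35-(1-s)^2+g(s)\right\}.
\]
The second term is negative near $0$ and can attain the maximum only if $s\leq4/5$, where $1-s-1/50\geq s/5$. So $(0,\varphi)$ is admissible, with $\rho=\norm\cdot$. For a unit vector $x$ and $\beta=1$, we have $\Phi(s)\geq3/10+g(s)/2$ on $[0,1]$, with equality on $[1/3,2/3]$. As $g$ vanishes exactly on $A$, Lemma \ref{lem:proxballs} shows that the norm of any proximal point lies in $A$.
\end{proof}

\section{The proximal point algorithm for lower semicontinuous functions}\label{sec:lsc}

Let $\Step_X^{\mathrm{lsc}}$ and $\Run_X^{\mathrm{lsc}}$ be the problems above for strongly quasiconvex lsc functions $f:X\to\R$ given by lower names. The values of $f$ at the points $a_i$ may now miss its small values altogether. Whether a ball meets a sublevel set is on its face a $\Sigma^1_1$ question, and we show that convexity makes it $\Delta^1_1$.

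We use the following classical facts, all of which relativize (see \cite[Sections 4B and 4D]{Mos2009}). Recall that the $\Delta^1_1$ subsets of $\N$ are the hyperarithmetical ones.
\begin{enumerate}
\item[(a)] If $P(\tau,n)$ is a $\Pi^1_1$ relation between points of a recursively presented Polish space and natural numbers, and $\forall\tau\exists n\,P(\tau,n)$, then there is a $\Delta^1_1$ function $g$ with $\forall\tau\,P(\tau,g(\tau))$.
\item[(b)] Between a $\Sigma^1_1$ subset of $\N$ and a $\Pi^1_1$ superset there lies a $\Delta^1_1$ set.
\item[(c)] If $P(\pi,\alpha,n)$ is $\Pi^1_1$, then so is $\exists\alpha\in\Delta^1_1(\pi)\,P(\pi,\alpha,n)$.
\end{enumerate}
We also use a result of Kihara, Marcone and Pauly \cite{KMP2020}:
\begin{enumerate}
\item[(d)] Finding a subset of $\N$ from a $\Sigma^1_1$ and a $\Pi^1_1$ definition of it, with a given parameter, is Weihrauch equivalent to $\UC$.
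\end{enumerate}

For compact sets, the analogue of the next lemma is classical (see \cite[Section 4F]{Mos2009}), and the last paragraph of our proof follows that argument. To get there, we embed the set into a compact space of distance functions and return to $X$ by taking asymptotic centers.

\begin{lemma}\label{lem:basis}
Let $X$ be a computable Hadamard space and $\pi\in\N^\N$. Let $C\subseteq X$ be nonempty, bounded and convex, and suppose that $X\setminus C$ is the union of a $\pi$-computably enumerable family of open rational balls. Then some point of $C$ has a name that is hyperarithmetical in $\pi$.
\end{lemma}
\begin{proof}
All definability notions below are relative to $\pi$. Choose a computable sequence of positive integers $M_i\geq\sup_{y\in C}d(y,a_i)$, put $Q:=\prod_i[0,M_i]$, and define $\iota:C\to Q$ by $\iota(y):=(d(y,a_i))_i$. For $\tau\in Q$, let $i_n(\tau)$ be the least $i$ with $\tau_i^2<\inf_j\tau_j^2+4^{-n-1}$. Let $S$ be the set of all $\tau\in Q$ for which $(i_n(\tau))_n$ is a name of a point of $C$. As $X$ is complete, $S$ is arithmetical. It suffices to find a hyperarithmetical $\tau\in S$.

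We claim that $S$ contains the closure of $\iota(C)$. Suppose that $\iota(y_k)\to\tau$ with $y_k\in C$. The functions $d(y_k,\cdot)$ are $1$-Lipschitz and converge on a dense set. So $F(w):=\lim_kd^2(y_k,w)$ exists for all $w\in X$, is continuous, and satisfies $F(a_i)=\tau_i^2$. By \eqref{CN},
\[
\tfrac14d^2(w,w')\leq\tfrac12F(w)+\tfrac12F(w')-\inf F.
\]
Consequently $d(a_{i_n(\tau)},a_{i_m(\tau)})\leq2^{-n}$ for $m\geq n$, and $(i_n(\tau))_n$ is a name of the unique minimizer $w$ of $F$. Since $d(y_k,P_Cw)\leq d(y_k,w)$ for all $k$, the point $P_Cw$ also minimizes $F$. Thus $w\in C$, which proves the claim.

Let $(V_n)$ enumerate the basic open rational boxes of $Q$. The set
\[
N:=\{n\mid V_n\cap\iota(C)=\emptyset\}
\]
is $\Pi^1_1$, and by the claim each $\tau\notin S$ lies in some $V_n$ with $n\in N$. Apply (a) to the relation ``$\tau\in S$, or $\tau\in V_n$ and $n\in N$'' to get a $\Delta^1_1$ function $g$. Then $g(Q\setminus S)$ is a $\Sigma^1_1$ subset of $N$, so (b) gives a hyperarithmetical $N_0$ with $g(Q\setminus S)\subseteq N_0\subseteq N$. It follows that
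\[
\iota(C)\subseteq Q\setminus\bigcup_{n\in N_0}V_n\subseteq S.
\]
The middle set is nonempty and effectively closed relative to $N_0$. As $\WKL\leW\Lim$, it has a point computable from the Turing jump of $N_0$, and this point is hyperarithmetical.
\end{proof}

For the lower bound, call $\mu:\N^{<\N}\to[0,1]$ a \emph{flow} if $\sum_i\mu(\sigma i)\leq\mu(\sigma)$ for all strings $\sigma$. The values of a flow on each level sum to at most $1$. The flows thus form a closed convex subset $Y$ of the Hilbert space with norm $\norm\mu^2=\sum_\sigma2^{-|\sigma|}\mu(\sigma)^2$. Every flow is a limit of its restrictions to finite subtrees, and the flows supported in a finite subtree form a rational polytope. So the finitely supported rational flows make $Y$ a computable Hadamard space.

\begin{theorem}\label{thm:lsc}
For every computable Hadamard space $X$, we have $\Step_X^{\mathrm{lsc}}\leW\Run_X^{\mathrm{lsc}}\leW\UC$. For the space $Y$ of flows,
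\[
\Step_Y^{\mathrm{lsc}}\eqW\Run_Y^{\mathrm{lsc}}\eqW\UC.
\]
The lower bound persists for strongly convex functions with minimizer $0$ and $\gamma=\beta=1$.
\end{theorem}
\begin{proof}
Let $\pi$ be a lower name of $f$. Let $A$ be the set of all triples $(i,r,q)$, with rationals $r>0$ and $q$, such that
\[
\{y\in X\mid d(y,a_i)\leq r,\ f(y)\leq q\}\neq\emptyset.
\]
This is a $\Sigma^1_1$ definition with parameter $\pi$. The displayed sets are bounded, convex and effectively closed in $\pi$. By Lemma \ref{lem:basis}, we may thus restrict $y$ to points with a name in $\Delta^1_1(\pi)$. By (c), this gives one $\Pi^1_1$ formula that defines $A$ for every instance. So (d) provides $A$ by one use of $\UC$.

For each $(i,r,q)\in A$, put $i_0:=i$ and search successively for $i_{n+1}$ with
\[
(i_{n+1},2^{-n-1}r,q)\in A\quad\text{and}\quad d(a_{i_n},a_{i_{n+1}})<2^{1-n}r.
\]
Such an index exists by density of $(a_i)$. The points $a_{i_n}$ converge at a known rate to some $y$ with $d(y,a_i)\leq4r$, and $f(y)\leq q$ by lower semicontinuity. The resulting pairs $(y,q)$ are dense in the epigraph of $f$. Since $f$ has a minimizer, Proposition \ref{prop:upper} now produces a run by one use of $\BWT$. As $\BWT\leW\UC$ and two consecutive uses of $\UC$ reduce to one, the upper bound follows.

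For the lower bound, let $T\subseteq\N^{<\N}$ be a tree with exactly one infinite path $\alpha$. For $\mu\in Y$, put
\[
L(\mu):=\lim_n\mu(\alpha|n),\qquad L_n(\mu):=\sup\{\mu(\sigma)\mid\sigma\in T,\ |\sigma|=n\}.
\]
The limit is one of a nonincreasing sequence, $L$ is affine, and $L\leq\inf_nL_n$. If $\inf_nL_n(\mu)>q>0$, then the tree $\{\sigma\in T\mid\mu(\sigma)>q\}$ has nonempty finite levels. By K\H{o}nig's lemma it has an infinite path, which must be $\alpha$, and so $L(\mu)\geq q$. Hence $L=\inf_nL_n$.

Each $L_n$ is $2^{n/2}$-Lipschitz and can be evaluated on finitely supported rational flows using $T$. Writing $o$ for the empty string, we can therefore compute from $T$ a lower name of
\[
f(\mu):=\tfrac12\norm\mu^2+\mu(o)-L(\mu)=\sup_n\left(\tfrac12\norm\mu^2+\mu(o)-L_n(\mu)\right).
\]
This function is strongly convex with value $1$, and $0$ is its minimizer since $L(\mu)\leq\mu(o)$.

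Let $x$ be the flow with $x(o)=1$ and all other values $0$. Let $\chi_\alpha$ be the flow with value $1$ on the initial segments of $\alpha$ and $0$ elsewhere, so that $\norm{\chi_\alpha}^2=2$. As $\mu\geq L(\mu)\chi_\alpha$ pointwise,
\[
f(\mu)+\tfrac12\norm{\mu-x}^2=\norm\mu^2-L(\mu)+\tfrac12\geq2L(\mu)^2-L(\mu)+\tfrac12\geq\tfrac38,
\]
with equality throughout exactly for $\mu=\chi_\alpha/4$. Thus $\Prox_f(x)=\{\chi_\alpha/4\}$. From a name of this point we obtain $\alpha|n$ by searching for the nonzero coordinate on level $n$.
\end{proof}

\begin{remark}
The unique path of a computable tree is hyperarithmetical, and every hyperarithmetical set is computable from such a path (see \cite{Sac1990}). By Theorem \ref{thm:lsc}, every computable instance of $\Run^{\mathrm{lsc}}_X$ therefore has a hyperarithmetical run, while on $Y$ no fixed level of the hyperarithmetical hierarchy suffices even for the first iterate. The lower bound concerns functions on $Y$; we do not claim it for real-valued functions on all of $\ell^2$.
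\end{remark}

\begin{thebibliography}{99}

\bibitem{Bac2013} M.~Ba\v{c}\'ak. The proximal point algorithm in metric spaces. \emph{Israel J. Math.}, 194:689--701, 2013.

\bibitem{Bac2014} M.~Ba\v{c}\'ak. \emph{Convex Analysis and Optimization in Hadamard Spaces}. De Gruyter, 2014.

\bibitem{BBP2012} V.~Brattka, M.~de Brecht, and A.~Pauly. Closed choice and a uniform low basis theorem. \emph{Ann. Pure Appl. Logic}, 163:986--1008, 2012.

\bibitem{BGM2012} V.~Brattka, G.~Gherardi, and A.~Marcone. The Bolzano--Weierstrass theorem is the jump of weak K\H{o}nig's lemma. \emph{Ann. Pure Appl. Logic}, 163:623--655, 2012.

\bibitem{BGP2021} V.~Brattka, G.~Gherardi, and A.~Pauly. Weihrauch complexity in computable analysis. In \emph{Handbook of Computability and Complexity in Analysis}, pages 367--417. Springer, 2021.

\bibitem{BY2006} V.~Brattka and A.~Yoshikawa. Towards computability of elliptic boundary value problems in variational formulation. \emph{J. Complexity}, 22:858--880, 2006.

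\bibitem{DP2026} L.~M.~Despr\'es and N.~Pischke. On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563, 2026.

\bibitem{GMP2019} G.~Gherardi, A.~Marcone, and A.~Pauly. Projection operators in the Weihrauch lattice. \emph{Computability}, 8:281--304, 2019.

\bibitem{GLM2024} S.-M.~Grad, F.~Lara, and R.~T.~Marcavillaca. Strongly quasiconvex functions: what we know (so far). arXiv:2410.23055, 2024.

\bibitem{KL2025} P.~Q.~Khanh and F.~Lara. Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity. arXiv:2510.24981, 2025.

\bibitem{KMP2020} T.~Kihara, A.~Marcone, and A.~Pauly. Searching for an analogue of $\mathrm{ATR}_0$ in the Weihrauch lattice. \emph{J. Symb. Log.}, 85:1006--1043, 2020.

\bibitem{Kre2011} A.~P.~Kreuzer. The cohesive principle and the Bolzano--Weierstra{\ss} principle. \emph{Math. Log. Q.}, 57:292--298, 2011.

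\bibitem{Kre2012} A.~P.~Kreuzer. On the strength of weak compactness. \emph{Computability}, 1:171--179, 2012.

\bibitem{Lar2022} F.~Lara. On strongly quasiconvex functions: existence results and proximal point algorithms. \emph{J. Optim. Theory Appl.}, 192:891--911, 2022.

\bibitem{LZ2008} S.~Le Roux and M.~Ziegler. Singular coverings and non-uniform notions of closed set computability. \emph{Math. Log. Q.}, 54:545--560, 2008.

\bibitem{Mos2009} Y.~N.~Moschovakis. \emph{Descriptive Set Theory}. American Mathematical Society, second edition, 2009.

\bibitem{Neu2015} E.~Neumann. Computational problems in metric fixed point theory and their Weihrauch degrees. \emph{Log. Methods Comput. Sci.}, 11(4), 2015.

\bibitem{Pis2024} N.~Pischke. On the proximal point algorithm for strongly quasiconvex functions in Hadamard spaces. arXiv:2411.06910, 2024.

\bibitem{Sac1990} G.~E.~Sacks. \emph{Higher Recursion Theory}. Springer, 1990.

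\bibitem{Spe1949} E.~Specker. Nicht konstruktiv beweisbare S\"atze der Analysis. \emph{J. Symb. Log.}, 14:145--158, 1949.

\bibitem{Spe1959} E.~Specker. Der Satz vom Maximum in der rekursiven Analysis. In \emph{Constructivity in Mathematics}, pages 254--265. North-Holland, 1959.

\bibitem{Wei2000} K.~Weihrauch. \emph{Computable Analysis}. Springer, 2000.

\end{thebibliography}

\end{document}
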